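\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of the Error Bound for\\
Non-convex Demixing from Nonlinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Takbiri's error bound for stationary points of
the Huberized folded-concave demixing program, together with the
restricted strong convexity (RSC) estimate behind it. The original
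argument needs two uniform bounds, each using symmetrization,
contraction, Talagrand's concentration inequality and peeling. Ours
needs one, obtained from the scalar Bernstein inequality and a union
bound on a single lattice: we soft-threshold a vector down to zero, and
the fluctuations along the way telescope to its $\ell_1$ norm. The
$\ell_2$ bound is recovered with the same constant, and the $\ell_1$
constant drops from $6$ to $2$. We also show that the original RSC
statement omits a coherence term, without which its event can be empty,
and we restore that term.
\end{abstract}

\section{Introduction}\label{sec:intro}

Nonlinear demixing asks for two sparse components when only distorted,
noisy measurements of their sum are available. The data are
\begin{equation}\label{eq:model}
y_i=g(\inner{a_i}{x^*})+e_i,\qquad x^*=\Phi w^*+\Psi z^*,\qquad
i=1,\dots,m,
\end{equation}
where $\Phi,\Psi$ are orthogonal $n\times n$ matrices, $w^*,z^*$ are
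sparse, and $m\le n$.

Soltani and Hegde \cite{SH} approached \eqref{eq:model} by hard
thresholding. Takbiri \cite{T} combines a Huber loss with a
folded-concave penalty. The main theorem there \cite[Theorem~3]{T} says
that, on an RSC event, every stationary point near the truth has error
$O(\lambda\sqrt s)$. Its proof follows the pattern of Loh and Wainwright
\cite{LW15} and Loh \cite{Loh}. Most of the work goes into the RSC event,
through a bound for truncated quadratics and a separate bound for a
multiplier process \cite[Lemmas~4 and~5]{T}. We know of no other proof.
General bounds for product processes \cite{M} offer an alternative to
those lemmas, but they move the work into generic chaining.

Our proof rests on one observation. Take a lattice vector with $j$
nonzero entries, and move each of them one mesh step $\mu$ toward zero.
This move has Euclidean length $\mu\sqrt j$, and a union bound over all
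such vectors costs a factor of order $\sqrt{j\log n}$. The product is
$\mu j\sqrt{\log n}$, and $\mu j$ is exactly the $\ell_1$ norm lost in
the move. The costs therefore telescope along the path to the origin.

\subsection{Contributions}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Restricted strong convexity (Sec.~\ref{ssec:rsc}).} We
bound the gradient increment below by one empirical average whose mean
can be computed exactly. The observation above controls its fluctuations
(Lemma~\ref{lem:uniform}). No theorem about suprema of random processes
is used.
\item \textbf{Error bound (Sec.~\ref{ssec:main}).} Both estimates of
\cite[Theorem~3]{T} follow from one inequality, with no comparison of
penalty values and no cone argument (Theorem~\ref{thm:main}).
\item \textbf{A correction (Sec.~\ref{ssec:example}).} The main theorem
of \cite{T} is conditional on an RSC event, and we prove it in that form.
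That event can be empty, contrary to \cite[Theorem~2]{T}. Our
high-probability statements therefore carry a coherence term, which an
example shows to be necessary.
\end{enumerate}

The closest precedent for the path is van Handel's interpolation method
\cite[Sec.~3.2]{vH}, which chains the $\ell_1$ ball through sparse
minimizers of a $K$-functional. Our path can be viewed as a lattice
version of that construction, without its sequence of nets. Passing from
sparse vectors to general ones by convexity is familiar from
\cite{LW12,CZ}. The identity \eqref{eq:split} and
Lemma~\ref{lem:geom}(i) come from \cite{T}, and the deterministic step
condenses standard subgradient arguments \cite{BvdG,LW15,WLZ}. All of
these ingredients are proved below; the uniform bound is in
Appendix~\ref{app:uniform}.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Model and assumptions}

Put $N=2n$, $B=[\Phi\ \Psi]$ and $\beta^*=(w^*,z^*)$. Let $S$ be the
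support of $\beta^*$ and $s=|S|\ge1$. Let $X$ be the matrix with rows
$X_i=B^\top a_i$, and let
$\varepsilon=\max_{j,l}|(\Phi^\top\Psi)_{jl}|$ be the coherence. We take
$n\ge2$ and $\log N\le m\le n$. The symbol $\lesssim$ hides absolute
constants only.

\begin{assumption}[Sensing and noise]\label{as:noise}
The $a_i$ are iid $\mathcal N(0,I_n)$. The $e_i$ are iid, symmetric and
independent of the $a_i$, with $\E e_i^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Link]\label{as:link}
$0<\ell_g\le g'\le L_g$, and $g'$ is $M_g$-Lipschitz.
\end{assumption}

\begin{remark}[Bounds on a window]\label{rem:window}
In \cite{T} these bounds are imposed on a window $[-\tau,\tau]$. The
measurements of the signals under consideration are assumed to lie in
it, except with probability $(mn)^{-1}$. Continuing $g$ affinely outside
the window gives Assumption~\ref{as:link}, and changes neither the data
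nor the gradients at such signals. Our results thus transfer with the
same exceptional probability. For $\tanh$ and the sigmoid,
Appendix~\ref{app:saturating} dispenses with this assumption on the
measurements.
\end{remark}

\subsection{Penalty family}

\begin{assumption}[Penalty]\label{as:pen}
$P_\lambda$ is even, and differentiable on $(0,\infty)$ with
$0\le P_\lambda'\le\lambda$ and $P_\lambda'(0^+)=\lambda>0$. For some
$\rho\ge0$, the function $P_\lambda(t)+\rho t^2/2$ is convex.
\end{assumption}

This covers all penalties in the statistical theory of \cite{T},
including SCAD and MCP. A subgradient $\xi$ of $P_\lambda$ at $t$ equals
$P_\lambda'(t)$ if $t\ne0$, and is any point of $[-\lambda,\lambda]$ if
$t=0$. Convexity gives $P_\lambda'(t)+\rho t\ge\lambda$ for $t>0$. Hence,
for every $t$,
\begin{equation}\label{eq:pen}
|\xi|\le\lambda,\qquad \xi t\ge\lambda|t|-\rho t^2 .
\end{equation}

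\subsection{The Huberized estimator}

Fix $\delta_H\ge4\sigma$. Let $h$ be the Huber function, with derivative
$\psi(t)=\max(-\delta_H,\min(t,\delta_H))$. Define
\[
f_H(\beta)=\frac1m\sum_{i=1}^m h\bigl(y_i-g(\inner{X_i}{\beta})\bigr),
\qquad F(\beta)=f_H(\beta)+\sum_{j=1}^NP_\lambda(\beta_j),
\]
and let $\Omega=\{\norm{\beta}_1\le R_1\}$ with
$R_1\ge2\norm{\beta^*}_1$. A point $\tilde\beta\in\Omega$ is
\emph{stationary} for $F$ over $\Omega$ if there are subgradients $\xi_j$
of $P_\lambda$ at $\tilde\beta_j$ such that
\begin{equation}\label{eq:stat}
\inner{\nabla f_H(\tilde\beta)+\xi}{\beta-\tilde\beta}\ge0
\qquad\text{for all }\beta\in\Omega .
\end{equation}

\section{Statistical Recovery Theory}\label{sec:theory}

We keep the parameters of \cite{T}:
\[
\alpha=\frac{\ell_g^2}{16},\qquad
\underline\alpha=\alpha-\rho>0,\qquad
r_H=\frac{\delta_H}{8L_g},\qquad
\tau_0=c_3\Bigl(L_g^2+\frac{\delta_H^2M_g^2}{\ell_g^2}\Bigr),
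\]
where $c_3\ge1$ is a large absolute constant. The RSC inequality with
tolerance $\kappa$ at a vector $\Delta$ is
\begin{equation}\label{eq:rsc}
D(\Delta):=\inner{\nabla f_H(\beta^*+\Delta)-\nabla f_H(\beta^*)}{\Delta}
\ge\alpha\norm{\Delta}_2^2-\kappa\norm{\Delta}_1^2 .
\end{equation}
The tolerance used in \cite{T} and its corrected value are
\[
\kappa_0=\tau_0\frac{\log N}{m},\qquad
\kappa_*=\kappa_0+\alpha\varepsilon .
\]

\subsection{Geometry}

\begin{lemma}[Dictionary and polytope]\label{lem:geom}
(i) For all $\Delta\in\R^N$,
\[
\norm{\Delta}_2^2-\tfrac\varepsilon2\norm{\Delta}_1^2
\le\norm{B\Delta}_2^2\le2\norm{\Delta}_2^2 .
\]
(ii) For an integer $k\ge1$, each vertex of
$\{r:\norm{r}_\infty\le1,\ \norm{r}_1\le k\}$ has entries in
$\{0,\pm1\}$, at most $k$ of them nonzero.
\end{lemma}

\begin{proof}
(i) For $\Delta=(w,z)$ we have
$\norm{B\Delta}_2^2=\norm{\Delta}_2^2+2\inner{\Phi w}{\Psi z}$. The
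modulus of the last term is at most
$2\norm{w}_2\norm{z}_2\le\norm{\Delta}_2^2$, and also at most
$2\varepsilon\norm{w}_1\norm{z}_1\le\frac\varepsilon2\norm{\Delta}_1^2$.

(ii) If two entries have modulus in $(0,1)$, mass can be shifted between
them in either direction. If exactly one does, then $\norm{r}_1<k$, and
that entry can be moved in either direction. Neither is possible at a
vertex.
\end{proof}

\subsection{Restricted strong convexity}\label{ssec:rsc}

\begin{theorem}[RSC]\label{thm:rsc}
Under Assumptions~\ref{as:noise} and~\ref{as:link}, with probability at
least $1-N^{-2}$, inequality \eqref{eq:rsc} holds with $\kappa=\kappa_*$
for all $\Delta$ satisfying
\[
\norm{B\Delta}_2\le4r_H,\qquad
R_1\frac{\log N}{m}\le\norm{\Delta}_1\le2R_1 .
\]
\end{theorem}

The error bound needs no other values of $\norm{\Delta}_1$: larger errors
are infeasible, and smaller ones already satisfy it.

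\begin{proof}
Set $u_i=\inner{X_i}{\beta^*}$, $t_i=\inner{X_i}{\Delta}$ and
$d_i=g(u_i+t_i)-g(u_i)$. The chain rule gives
$\nabla f_H(\beta^*+\Delta)=-\frac1m\sum_i\psi(e_i-d_i)g'(u_i+t_i)X_i$,
so
\begin{equation}\label{eq:split}
D(\Delta)=\frac1m\sum_it_i\Bigl(
[\psi(e_i)-\psi(e_i-d_i)]\,g'(u_i+t_i)
-\psi(e_i)[g'(u_i+t_i)-g'(u_i)]\Bigr).
\end{equation}

\emph{Minorant.} Since $g'\ge\ell_g$, the number $d_i$ has the sign of
$t_i$, and $|d_i|\ge\ell_g|t_i|$. As $\psi$ is nondecreasing,
\[
t_i[\psi(e_i)-\psi(e_i-d_i)]\ge t_i[\psi(e_i)-\psi(e_i-\ell_gt_i)]\ge0 .
\]
Therefore $D(\Delta)\ge Q(\Delta):=\frac1m\sum_it_i\varphi_i(t_i)$, where
\begin{equation}\label{eq:phi}
\varphi_i(t)=\ell_g[\psi(e_i)-\psi(e_i-\ell_gt)]
-\psi(e_i)[g'(u_i+t)-g'(u_i)] .
\end{equation}
Each $\varphi_i$ vanishes at $0$ and is Lipschitz with constant
$\Lambda=\ell_g^2+\delta_HM_g$.

\emph{Mean.} For fixed $\Delta$ we have $t_i\sim\mathcal N(0,\omega^2)$,
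with $\omega=\norm{B\Delta}_2\le\delta_H/(2\ell_g)$. The second term of
\eqref{eq:phi} contributes nothing to the mean, because $\psi(e_i)$ is
centered and independent of $a_i$. To the first term we apply Gaussian
integration by parts, $\E[t_iq(t_i)]=\omega^2\E q'(t_i)$ for Lipschitz
$q$, conditionally on $e_i$. With Chebyshev's inequality this gives
\begin{equation}\label{eq:mean}
\E Q(\Delta)=\ell_g^2\omega^2\,\Prob\{|e_1-\ell_gt_1|<\delta_H\}
\ge\ell_g^2\omega^2\Bigl(1-\frac{\sigma^2+\ell_g^2\omega^2}{\delta_H^2}\Bigr)
\ge\frac{11}{16}\ell_g^2\omega^2 .
\end{equation}
By Lemma~\ref{lem:geom}(i),
$\E Q(\Delta)\ge2\alpha\omega^2\ge
2\alpha\norm{\Delta}_2^2-\alpha\varepsilon\norm{\Delta}_1^2$.

\emph{Fluctuation.} Apply Lemma~\ref{lem:uniform} with $R=R_1$, and then
Young's inequality. With probability at least $1-N^{-2}$, for all
$\Delta$ in the stated range,
\[
|Q(\Delta)-\E Q(\Delta)|\le\alpha\norm{\Delta}_2^2
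+C\Bigl(\frac{\Lambda^2}{\alpha}+\Lambda\Bigr)
\frac{\log N}{m}\norm{\Delta}_1^2 ,
\]
where $C$ is absolute. Since $\Lambda\ge\ell_g^2$, we have
$\Lambda^2/\alpha+\Lambda\le17\Lambda^2/\ell_g^2\le34\tau_0/c_3$. Take
$c_3\ge34C$ and subtract this bound from the mean.
\end{proof}

\subsection{Main error bound}\label{ssec:main}

\begin{theorem}[Error at stationary points]\label{thm:main}
Let Assumption~\ref{as:pen} hold, let $\kappa\ge0$, and suppose that
\begin{equation}\label{eq:lambda}
\lambda\ge\max\bigl\{4\norm{\nabla f_H(\beta^*)}_\infty,\ 8\kappa R_1\bigr\}.
\end{equation}
(a) If $\tilde\beta$ is stationary and \eqref{eq:rsc} holds at
$\Delta=\tilde\beta-\beta^*$, then
\begin{equation}\label{eq:error}
\norm{\Delta}_2\le\frac{3\lambda\sqrt s}{2\underline\alpha},\qquad
\norm{\Delta}_1\le\frac{2\lambda s}{\underline\alpha}.
\end{equation}
(b) Let $\kappa=\kappa_*$. On the event of Theorem~\ref{thm:rsc},
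\eqref{eq:error} holds at every stationary point with
$\norm{B\Delta}_2\le4r_H$, and in particular at every stationary point
with $\norm{\Delta}_2\le r_H$.
\end{theorem}

\begin{proof}
(a) Feasibility gives $\norm{\Delta}_1\le2R_1$, so \eqref{eq:rsc} and
\eqref{eq:lambda} imply
\[
\inner{\nabla f_H(\tilde\beta)}{\Delta}
\ge\alpha\norm{\Delta}_2^2-\tfrac\lambda2\norm{\Delta}_1 .
\]
Use the first half of \eqref{eq:pen} on $S$, and the second half off $S$,
where $\Delta_j=\tilde\beta_j$. This yields
\[
\inner{\xi}{\Delta}\ge\lambda\norm{\Delta}_1-2\lambda\norm{\Delta_S}_1
-\rho\norm{\Delta}_2^2 .
\]
By \eqref{eq:stat} with $\beta=\beta^*$, the two left sides sum to at most
zero. Hence
\begin{equation}\label{eq:basic}
\underline\alpha\norm{\Delta}_2^2+\tfrac\lambda2\norm{\Delta}_1
\le2\lambda\norm{\Delta_S}_1 .
\end{equation}
Write $x=\norm{\Delta}_2$. Since
$\norm{\Delta_S}_1\le\min\{\norm{\Delta}_1,\sqrt s\,x\}$, inequality
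\eqref{eq:basic} gives both
\[
\underline\alpha x^2\le\tfrac32\lambda\sqrt s\,x
\qquad\text{and}\qquad
\tfrac\lambda2\norm{\Delta}_1\le2\lambda\sqrt s\,x-\underline\alpha x^2
\le\lambda^2s/\underline\alpha .
\]

(b) If $\norm{\Delta}_1\ge R_1\log N/m$, combine Theorem~\ref{thm:rsc}
with (a). Otherwise \eqref{eq:lambda} gives
$\norm{\Delta}_2\le\norm{\Delta}_1\le\lambda/(8\tau_0)\le
\lambda/\underline\alpha$, which implies \eqref{eq:error}.
\end{proof}

\begin{remark}[Relation to the original statement]
Part (a) with $\kappa=\kappa_0$ is \cite[Theorem~3]{T}, with the same
condition on $\lambda$ and with $2$ in place of $6$. We read the RSC event
as the proof in \cite{T} does, namely as supplying \eqref{eq:rsc} at the
stationary point. (It is stated there for $\norm{B\Delta}_2\le r_H$ and
applied for $\norm{\Delta}_2\le r_H$; part (b) covers both regions.) The
assumption $16\varepsilon s\le\frac12$ of \cite{T} is not needed. If
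$\varepsilon m\lesssim\log N$, the term $\alpha\varepsilon$ is absorbed
by enlarging $c_3$, and (b) also holds under the original condition on
$\lambda$.
\end{remark}

\begin{corollary}[Rates]
Under Assumptions~\ref{as:noise}--\ref{as:pen}, let
$m\ge(\delta_H/\sigma)^2\log N$ and
$\lambda=CL_g\sigma\sqrt{\log N/m}$, with $C$ a large absolute constant.
Suppose $\lambda\ge8\kappa_*R_1$. With probability at least $1-2N^{-2}$,
every stationary point within distance $r_H$ of $\beta^*$ satisfies
\[
\norm{\tilde\beta-\beta^*}_2\lesssim
\frac{L_g\sigma}{\underline\alpha}\sqrt{\frac{s\log N}{m}} .
\]
\end{corollary}

\begin{proof}
Coordinate $j$ of $-\nabla f_H(\beta^*)$ is the average of the centered
variables $\psi(e_i)g'(u_i)X_{ij}$, where $X_{ij}\sim\mathcal N(0,1)$.
For integers $p\ge2$ their $p$th absolute moments are at most
$L_g^p\sigma^2\delta_H^{p-2}p!/2$. Apply \eqref{eq:bernstein} with
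$\nu=L_g\sigma$, $b=L_g\delta_H$ and $x=4\log N$. A union bound over $j$
gives \eqref{eq:lambda} except with probability $2N^{-3}\le N^{-2}$. Now
use Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{The coherence term is necessary}\label{ssec:example}

The following example is not used in the proofs above. It shows that
$\kappa_*$ cannot be replaced by $\kappa_0$ in Theorem~\ref{thm:rsc} or
Theorem~\ref{thm:main}(b). It is based on the Walsh form of the classical
Dirac comb.

Let $n=4^p$ with $p\ge5$, and index coordinates by $\mathbb F_2^{2p}$.
Take $\Phi=I$ and $\Psi_{xy}=(-1)^{x\cdot y}/\sqrt n$, so that
$\varepsilon=1/\sqrt n$. The subspace $V=\{(x,x):x\in\mathbb F_2^p\}$ has
$\sqrt n$ elements and equals $V^\perp$. Hence
$\Psi\mathbf 1_V=\mathbf 1_V$, and $\zeta=(\mathbf 1_V,-\mathbf 1_V)$
lies in the kernel of $B$.

Choose $g(t)=t$, $e_i=0$, $\delta_H=8$,
$\beta^*=(\mathbf 1_{\{0\}},0)$ and $R_1=2$. Use MCP with
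$P_\lambda'(t)=(\lambda-t/32)_+$ for $t>0$. Then $s=r_H=1$ and
$\underline\alpha=1/32$, and all assumptions of \cite{T} hold. For
$0<\lambda\le\varepsilon/64$, put $\Delta=32\lambda\zeta$ and
$\tilde\beta=\beta^*+\Delta$.

We have $\norm{\Delta}_2\le\norm{\Delta}_1=64\lambda\sqrt n\le1$, so
$\tilde\beta$ is feasible and within $r_H$ of $\beta^*$. The gradient of
$f_H$ vanishes at both points. Every nonzero entry of $\tilde\beta$ has
modulus at least $32\lambda$, so \eqref{eq:stat} holds with $\xi=0$. Yet,
for every realization of the $a_i$,
\[
\norm{\Delta}_2=32\sqrt2\,n^{1/4}\lambda>48\lambda
=\frac{3\lambda\sqrt s}{2\underline\alpha}.
\]
The value $\lambda=8\kappa_0R_1$ is at most $\varepsilon/64$ as soon as
$m\ge1024\,c_3\sqrt n\log N$, which is compatible with $m\ll n$. By
Theorem~\ref{thm:main}(a), the RSC event with tolerance $\kappa_0$ is then
empty. In this example our correction adds
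$8\alpha\varepsilon R_1=\varepsilon$ to the required $\lambda$, so it is
sharp up to a constant factor.

\section{Conclusion}

The error bound for Huberized non-convex demixing follows from a
one-sample minorant, a telescoping sum on a lattice, and a coordinatewise
inequality for the penalty. The scalar Bernstein inequality supplies all
the concentration. The conditional theorem of \cite{T} holds with a
better $\ell_1$ constant, and its high-probability form holds once the
coherence of the two bases is included in the tolerance.

\appendix

\section{Uniform bound}\label{app:uniform}

We use Bernstein's inequality in the following form
\cite[Theorem~2.10]{BLM}. If $Y_1,\dots,Y_m$ are iid and
$\E|Y_1|^p\le\frac{p!}2\nu^2b^{p-2}$ for all integers $p\ge2$, then for
$x>0$,
\begin{equation}\label{eq:bernstein}
\Prob\Bigl\{\Bigl|\frac1m\sum_iY_i-\E Y_1\Bigr|
>\nu\sqrt{\frac{2x}m}+\frac{bx}m\Bigr\}\le2e^{-x}.
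\end{equation}
In particular, suppose $|Y_1|\le(|G_1|+|G_2|)|G_3|$, where $G_1,G_2,G_3$
are centered Gaussians, possibly dependent, with standard deviations at
most $\sigma_1,\sigma_1,\sigma_3$. Then we may take
$\nu=b=4\sigma_1\sigma_3$. This follows from Cauchy--Schwarz, since the
$2p$th moment of a standard Gaussian is $(2p-1)!!\le2^{p-1}p!$.

\begin{lemma}[Soft-thresholding bound]\label{lem:uniform}
Let the pairs $(X_i,\varphi_i)$ be iid, where $X_i$ is as in
Sec.~\ref{sec:formulation} and $\varphi_i$ is a random
$\Lambda$-Lipschitz function with $\varphi_i(0)=0$, which may depend on
$X_i$. Put
\[
Q(\Delta)=\frac1m\sum_i\inner{X_i}{\Delta}\,
\varphi_i(\inner{X_i}{\Delta}),\qquad Z=Q-\E Q,\qquad
k=\Bigl\lceil\frac m{\log N}\Bigr\rceil .
\]
Fix $R>0$. With probability at least $1-N^{-2}$, every $\Delta$ with
$R/k\le\norm{\Delta}_1\le2R$ satisfies
\[
|Z(\Delta)|\lesssim\Lambda\,\eta\,(\norm{\Delta}_2+\eta),\qquad
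\text{where }\eta=\norm{\Delta}_1/\sqrt k .
\]
\end{lemma}

\begin{proof}
Write $\norm{t}_m=\norm{t}_2/\sqrt m$ for $t\in\R^m$. Note that $k\le n$
and $k\le2m/\log N$. The hypotheses on $\varphi_i$ give, for real $t,t'$,
\begin{equation}\label{eq:lip}
|t\varphi_i(t)-t'\varphi_i(t')|\le\Lambda(|t|+|t'|)\,|t-t'| .
\end{equation}

\emph{Union bound.} Let $\mu=R/k^2$. Let $\mathcal G$ be the set of
$v\in\mu\mathbb Z^N$ with $\norm{v}_\infty\le2R$ and at most $k$ nonzero
entries. At most $(4k^2N)^j\le N^{3j}$ of these vectors have exactly $j$
nonzero entries. For such a $v$ with $j\ge1$, set
$v'=v-\mu\operatorname{sign}(v)\in\mathcal G$, where
$\operatorname{sign}(0)=0$. Then
\[
\norm{v'}_2\le\norm{v}_2,\qquad \norm{v-v'}_2=\mu\sqrt j,\qquad
\norm{v}_1-\norm{v'}_1=\mu j .
\]
Apply \eqref{eq:bernstein} with $x=7j\log N$ to the two averages
$Q(v)-Q(v')$ and $\norm{Xv}_m^2$. By \eqref{eq:lip} and
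Lemma~\ref{lem:geom}(i), we may take $\nu=b=8\Lambda\norm{v}_2\mu\sqrt j$
for the first and $\nu=b=8\norm{v}_2^2$ for the second. Since
$x/m\le14j/k\le14$, we obtain
\begin{equation}\label{eq:step}
|Z(v)-Z(v')|\lesssim\frac{\Lambda\norm{v}_2}{\sqrt k}
\bigl(\norm{v}_1-\norm{v'}_1\bigr),\qquad
\norm{Xv}_m\lesssim\norm{v}_2 .
\end{equation}
These bounds hold for all nonzero $v\in\mathcal G$ at once, except with
probability $\sum_{j\ge1}N^{3j}\cdot4N^{-7j}\le N^{-2}$. The rest of the
proof is deterministic.

\emph{Telescoping.} Iterating $v\mapsto v'$ leads to $0$ within
$\mathcal G$ and never increases the Euclidean norm. As $Z(0)=0$, summing
\eqref{eq:step} along this path gives
\begin{equation}\label{eq:grid}
|Z(v)|\lesssim\Lambda\norm{v}_2\norm{v}_1/\sqrt k
\qquad\text{for all }v\in\mathcal G .
\end{equation}

\emph{Rounding.} Given $\Delta$, let $\theta=\norm{\Delta}_1/k\ge\mu$.
Delete the entries of $\Delta$ of modulus less than $\theta$; at most $k$
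remain. Round those toward zero to multiples of $\mu$. This produces
$v\in\mathcal G$ with $|v_l|\le|\Delta_l|$ for every $l$, so
$|Z(v)|\lesssim\Lambda\eta\norm{\Delta}_2$ by \eqref{eq:grid}.

The remainder $r=\Delta-v$ satisfies $\norm{r}_\infty\le\theta$ and
$\norm{r}_1\le k\theta$. By Lemma~\ref{lem:geom}(ii), $r/\theta$ is a
convex combination of $k$-sparse vectors with entries in $\{0,\pm1\}$.
Each of these has Euclidean norm at most $\sqrt k$, and lies in
$\mathcal G$ after multiplication by $\mu$. Hence
$\norm{r}_2\le\theta\sqrt k=\eta$, and $\norm{Xr}_m\lesssim\eta$ by
\eqref{eq:step}. Finally, \eqref{eq:lip} and Cauchy--Schwarz give
\begin{align*}
|Q(\Delta)-Q(v)|&\le\Lambda\,(2\norm{Xv}_m+\norm{Xr}_m)\,\norm{Xr}_m,\\
|\E Q(\Delta)-\E Q(v)|&\le\Lambda\,(2\norm{Bv}_2+\norm{Br}_2)\,\norm{Br}_2 .
\end{align*}
Both right sides are $\lesssim\Lambda\eta(\norm{\Delta}_2+\eta)$, by
\eqref{eq:step} and Lemma~\ref{lem:geom}(i). Adding them to the bound on
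$|Z(v)|$ proves the lemma.
\end{proof}

\section{Saturating links}\label{app:saturating}

This appendix supplements Remark~\ref{rem:window}. Suppose that $g$ is
nondecreasing and $g'$ is $M_g$-Lipschitz on $\R$, but that
$\ell_g\le g'\le L_g$ only on $[-\tau,\tau]$. Let $m\ge34$, and let $r_0$
satisfy the localization condition of \cite{T},
\[
(\norm{x^*}_2+2r_0)\sqrt{2\log(2mn)}\le\tau .
\]
Then Theorems~\ref{thm:rsc} and~\ref{thm:main}(b) hold with the same
probability when restricted to $\norm{\Delta}_2\le r_0$, whether or not
the measurements leave the window.

To see this, clip the first term of \eqref{eq:phi} to modulus at most
$\ell_g^2(\tau-|u_i|-|t|)_+$. It remains $\ell_g^2$-Lipschitz and vanishes
at $0$. We still have $D\ge Q$. Indeed, if $|u_i|+|t_i|\le\tau$ the
earlier argument applies; otherwise the clipped term is zero, while the
first product in \eqref{eq:split}, multiplied by $t_i$, is nonnegative.

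It remains to check the mean. Clipping has an effect only if
$|u_i|+2|t_i|>\tau$. The Gaussians $u_i\pm2t_i$ have variance at most
$2(\norm{x^*}_2+2r_0)^2\le\tau^2/\log(2mn)$, so this event has probability
at most $4/\sqrt{2mn}\le1/12$. By Cauchy--Schwarz and
$\E t_i^4=3\omega^4$, the mean \eqref{eq:mean} drops by at most
$\ell_g^2\omega^2/2$. It is therefore still at least $2\alpha\omega^2$,
and the rest of the proof is unchanged.

\end{document}
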